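# Support Monotonicity and the Core in Participatory Budgeting with Cumulative Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting with cumulative votes, each of $n$ voters splits one coin among $m$ projects. A method is support monotone if moving part of a coin to a project never lowers that project's chance of being funded. Skowron, Slinko, Szufa and Talmon asked whether a proportional method can have this property. We study their question for the core, reading the votes as additive utilities.

For every $\varepsilon\in(0,1]$ we give a randomized method that is exactly support monotone and runs in expected polynomial time. Every bundle it can return respects the budget and approximates the core within a factor $1+\varepsilon$, up to $O(\varepsilon^{-4}\log^2(nm))$ times the value of a voter's best project. On the other hand, suppose that we forgive only a constant number of projects, taken from the proposal of the objecting group. Then no support monotone method approximates the core within any finite factor, even with randomization and unit costs. The exact core is incompatible with support monotonicity even when projects are divisible.

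## 1 Introduction

Participatory budgeting (PB) lets the residents of a city decide which projects to fund. Most cities ask only which projects a resident approves. Skowron, Slinko, Szufa and Talmon [20] studied *cumulative votes*, where a resident divides a coin among the projects and so reports how much she cares about each.

Such a ballot suggests that giving more of the coin to a project cannot harm it. This property is called *support monotonicity*. All six methods analysed in [20] violate it, and the authors ask whether some proportional method satisfies their monotonicity axioms, singling out this one.

The proportionality axioms of [20] protect groups that coordinate or that support exactly the same projects. The guarantees do not depend on how the coins are divided. We use instead the *core*, which takes intensities into account and protects every group. It requires that no group can do better for all its members with its share of the budget. The core can be empty, so one usually forgives a few projects. Recent work shows that a relaxation up to one project is always attainable [19]. We ask how much of the core survives under support monotonicity.

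We prove three theorems, summarized with a simple baseline in Table 1.

1. A new randomized method, *Marginal Support* (MS), is support monotone and always returns a bundle within a factor $1+\varepsilon$ of the core. The additive loss is $O(\varepsilon^{-4}\log^2(nm))$ times the value of a voter's best project. Costs and ballots are arbitrary.
2. Every support monotone method, randomized or not, has the following failure for every committee size. In some unit-cost election, with probability 99%, a fixed project is preferred to the entire funded bundle by 99% of the voters. The same holds for any fixed number of projects at once.
3. With three voters and four projects, no support monotone method keeps its funding probabilities in the fractional core.

| Guarantee (defined in Section 3) | Compatible with support monotonicity? | |
|---|---|---|
| $(O(\log m),O(\log m))$-core | yes, deterministically | Proposition 1 |
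| $(1+\varepsilon,O(\varepsilon^{-4}\log^2(nm)))$-core | yes, with randomization | Theorem 1 |
| strong $(\alpha,\ell)$-core, constant $\ell$, any $\alpha(n,m)$ | no | Theorem 2 |
| fractional core | no | Theorem 3 |

*Table 1: Support monotonicity and the core.*

Like the cumulative STV rules of [20], MS moves money away from projects that have too much or too little of it. However, it does not fund a project according to the money it ends up with. It compares two hypothetical elections: one where the project is deleted, and one where it is supplied for free with amplified value. The difference is exactly monotone, and it is close enough to the project's equilibrium support to preserve proportionality.

Our positive and negative results do not meet. Theorem 1 forgives a growing number of projects and measures them against the whole ballot. Theorem 2 forgives a constant number and measures them against the proposal. Theorem 1 is informative only when voters value many projects. We do not treat the splitting and merging axioms of [20].

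## 2 Related Work

Fain, Munagala and Shah [9] introduced multiplicative-additive approximations of the core for indivisible public goods. Peters, Pierczyński and Skowron [16] use an approximation that forgives one project of the proposal. Jiang, Munagala and Wang [12] show that some feasible bundle is always such that no proposal $T$ is strictly preferred by more than 32 times the number of voters needed to pay for $T$. So the failure in Theorem 2 is avoidable in large committees once monotonicity is dropped. Becker, Greger and Peters [3] proved that the core of approval committee elections is nonempty, and Skowron [19] obtained the core up to one project for additive utilities.

Maximizing a fixed increasing function of the voters' utilities gives support monotonicity (Section 4), but this approach has limits. In approval elections no such rule satisfies the core, and no rule obeying the Pigou–Dalton principle approximates it within a factor below 2 [17]. For divisible projects, the Nash rule is in the core but is not monotone [4]. Monotonicity of selection probabilities is studied for ranked ballots in [18]. We know of no earlier support monotone method with a constant-factor core guarantee, up to polylogarithmically many projects, for unrestricted ballots.

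Several ingredients of MS are borrowed. Its potential is a smoothed dual form of the convex program of Kroer and Peters [13] for Lindahl equilibria with funding caps, and its transfers resemble Meek's STV [14]. The reserve and the flattening of ballots follow the payment systems and the Robin Hood operator of [3]. The rounding is the bit-by-bit technique of Beck and Spencer [2], in the randomized form of Doerr [8]. The monotone score and its analysis are new.

Theorem 2 reduces the problem to *impartial selection* [1, 11], from which we also take the standard symmetrization step. Additive guarantees for impartial selection are studied in [5, 6, 7].

## 3 Formal Model

A *budgeting scenario* consists of a set $P$ of $m$ projects with positive integer costs $c(p)$, a positive integer budget $L$, and voters $1,\dots,n$. The ballot of voter $i$ is a nonnegative rational vector $v_i$ on $P$ whose entries sum to 1. For a vector $a$ and a set $B$ we write $a(B)=\sum_{p\in B}a(p)$. Let $v_i^{\max}=\max_p v_i(p)$, so that $v_i^{\max}\ge 1/m$.

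A bundle $W\subseteq P$ is *feasible* if $c(W)\le L$. An *aggregation method* maps each scenario to a probability distribution over feasible bundles. A ballot $v'$ is a *shift of $v$ towards $p$* if $v'(p)>v(p)$ and $v'(q)\le v(q)$ for all $q\ne p$.

**Definition 1 (Support monotonicity).** A method is *support monotone* if shifting one ballot towards a project never decreases the probability that this project is funded.

For deterministic methods this is the axiom of [20].

**Definition 2 (Approximate core).** A nonempty set of voters $S$ *can afford* $T\subseteq P$ if $c(T)\le |S|L/n$. A bundle $W$ is in the *$(\alpha,\ell)$-core* if, whenever $S$ can afford a nonempty $T$, some $i\in S$ has
$$v_i(T)\le \alpha\, v_i(W)+\ell\, v_i^{\max}.$$
It is in the *strong $(\alpha,\ell)$-core* if this holds with $\max_{p\in T}v_i(p)$ in place of $v_i^{\max}$.

**Definition 3 (Fractional core).** A vector $x\in[0,1]^P$ with $c\cdot x\le L$ is in the *fractional core* if there are no nonempty $S$ and $y\in[0,1]^P$ with $c\cdot y\le |S|L/n$ and $v_i\cdot y>v_i\cdot x$ for all $i\in S$.

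## 4 A Welfare-Maximizing Rule

We first record what a variant of smoothed Nash welfare [9] achieves. Let $\kappa=\ln(m+1)$. The rule returns the first bundle, in a fixed order of all subsets of $P$, that maximizes
$$\sum_i\ln\big(1+m\,v_i(B)\big)-\kappa\,\frac nL\,c(B).$$

**Proposition 1.** *This rule is support monotone and returns a feasible bundle in the $(1+\kappa,2\kappa)$-core.*

*Proof.* The empty bundle has value 0 and the sum is at most $\kappa n$, so the maximizer $W$ is feasible. A shift towards $p$ weakly raises the value of every bundle containing $p$ and weakly lowers the value of every other bundle. This gives support monotonicity.

Adding $p\notin W$ does not raise the objective. Since $\ln(1+z)\ge z/(1+z)$, we get $\sum_i v_i(p)/(v_i(W)+2v_i^{\max})\le\kappa n\,c(p)/L$. If $S$ can afford $T$, summing over $p\in T\setminus W$ yields some $i\in S$ with $v_i(T\setminus W)\le\kappa(v_i(W)+2v_i^{\max})$. ∎

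The factor $\kappa$ arises because the objective cannot adapt to the scale of a ballot. Our next rule does adapt.

## 5 The Marginal Support (MS) Rule

Fix $\eta\le 1/100$ such that $1/\eta$ is a positive integer, and put
$$\lambda=\lceil\log_2(8nm)\rceil,\qquad K=\lambda/\eta,\qquad \Lambda=\lambda/\eta^2,\qquad h=\Lambda^2 .$$
The rule funds only projects in $Q=\{p: c(p)\le L/\Lambda\}$. Each voter has one unit of money, and the *price* of $p$ is $\gamma_p=(1+50\eta)\,n\,c(p)/L$.

The rule consists of four procedures: (1) flattening, (2) transfers, (3) scoring, and (4) rounding.

### 5.1 Flattening Procedure

For a nonnegative vector $u$ on $P$, let $s(u)$ be the unique solution of
$$h\,s=\frac1m+\sum_{p\in P}\big(u(p)-s\big)_+ . \tag{1}$$
The *flattened* vector $\bar u$ has entries $\bar u(p)=\min(u(p),s(u))$ and one extra entry $\bar u(0)=h\,s(u)$, called the *reserve*. For the ballots we write $s_i=s(v_i)$ and $\rho_i=hs_i$. The sum of all entries of a vector is denoted by $|\cdot|$.

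**Lemma 1.**

- *(a) $|\bar u|=|u|+1/m$, and $u'\le u$ implies $\bar u'\le\bar u$.*
- *(b) $s(u)\ge 1/(mh)$ for every $u$, and $s_i\le\min(2/h,\,v_i^{\max})$.*
- *(c) If $v'$ is a shift of a ballot $v$ towards $p$, then $\bar v'(p)\ge\bar v(p)$.*

*Proof.* **(a)** The identity restates (1). The right side of (1) is nondecreasing in $u$ and nonincreasing in $s$, so $s(u)$ is nondecreasing in $u$.

**(b)** The right side of (1) is at least $1/m$, and for a ballot it is at most 2. If $s_i>v_i^{\max}$, then $hs_i=1/m\le v_i^{\max}<s_i$, which is impossible.

**(c)** Suppose $\bar v'(p)<\bar v(p)$. Since $v'(p)>v(p)$, this forces $s(v')=\bar v'(p)<s(v)$. Then $\bar v'\le\bar v$ with a strict inequality at $p$, although $|\bar v'|=|\bar v|$. ∎

### 5.2 Transfer Procedure

Let $t_0=1-\eta$. Define a continuous function $\varphi$ by $\varphi(t)=(t/t_0)^K/\lambda$ on $[0,t_0]$, by $\varphi(t)=1$ for $t\ge1$, and by linear interpolation on $[t_0,1]$. It is nondecreasing and has the following properties.

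- **(F1)** $\varphi(t)\le t$, because $1/\lambda\le t_0$.
- **(F2)** For $0<t\le t_0^2$ we have $\varphi(t)/t\le t_0^K/(\lambda t_0^2)\le e^{-\lambda}\le 1/m$.
- **(F3)** $\varphi(\beta t+z)\le\beta^K\varphi(t)+2z/\eta$ for $\beta\ge1$ and $z\ge0$, because $t\varphi'(t)\le K\varphi(t)$ and $\varphi'(t)\le2/\eta$ on each piece.

Let $Y(t)=\int_0^t\varphi(z)\,dz/z$. Then $Y$ is continuously differentiable, with $Y'(0)=0$ and $0\le Y'\le1$. The *potential* of nonnegative vectors $u_1,\dots,u_n$ is the function of $w\in\mathbb R_{>0}^n$ given by
$$F(w_1\bar u_1,\dots,w_n\bar u_n)-\sum_i\ln w_i,$$
where
$$F(y_1,\dots,y_n)=\sum_i y_i(0)+\sum_{p\in Q}\gamma_p\,Y\Big(\frac{\sum_i y_i(p)}{\gamma_p}\Big).$$
The partial derivatives of $F$ equal 1 in the reserve coordinates and lie in $[0,1]$ in the others. With Lemma 1(a) this gives a comparison principle:

> **(C)** If $u_i$ is replaced by some $u_i'\le u_i$, then the potential at $w$ decreases by an amount between $0$ and $(|u_i|-|u_i'|)\,w_i$.

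Reserves are positive, so every potential attains its minimum. Let $\Psi$ be the potential of the actual ballots and $w^*$ a minimizer. For $p\in Q$ put
$$t_p=\frac1{\gamma_p}\sum_i w_i^*\,\bar v_i(p),\qquad x_p=\varphi(t_p),$$
and put $x_p=0$ outside $Q$. The first-order conditions read
$$\frac1{w_i^*}=\rho_i+\sum_{p\in Q}\bar v_i(p)\,Y'(t_p). \tag{2}$$
Multiplying by $w_i^*$, and then summing over the voters, we obtain
$$w_i^*\rho_i\le1\qquad\text{and}\qquad\sum_{p\in Q}\gamma_px_p\le n. \tag{3}$$

In words, voter $i$ offers $w_i^*\bar v_i(p)$ to project $p$. The project keeps the fraction $Y'(t_p)$ of each offer and returns the rest. A project with $t_p\ge1$ keeps exactly its price, and a project well below its price returns almost everything.

### 5.3 Scoring Procedure

For $p\in Q$, let $\Psi_p^-$ be the potential of the ballots after their $p$-entries are set to zero, without renormalizing. Let
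$$\Psi_p^+(w)=\Psi_p^-(w)+\sum_i\big(v_i(p)+\Lambda\,\bar v_i(p)\big)\,w_i ,$$
where $\bar v_i$ is the flattening of the full ballot. The *marginal support* of $p$ and its funding probability are
$$\sigma_p=\frac{\min\Psi_p^+-\min\Psi_p^-}{\Lambda},\qquad \hat x_p=\varphi\Big(\Big(1+\frac1\Lambda\Big)\frac{\sigma_p}{\gamma_p}\Big).$$
Outside $Q$ we put $\hat x_p=0$.

### 5.4 Rounding Procedure

The *test vectors* are the restrictions of $c,\bar v_1,\dots,\bar v_n$ to $Q$. Let $b=\lceil\log_2m\rceil$. Start with $y_p=2^{-b}\lfloor2^b\hat x_p+U_p\rfloor$, where the $U_p$ are independent and uniform on $[0,1)$. Then, for $d=b,\dots,1$:

1. Let $A$ be the set of projects for which $y_p$ is an odd multiple of $2^{-d}$.
2. Draw $\chi\in\{-1,1\}^A$ uniformly at random until every test vector $a$ satisfies $\big|\sum_{p\in A}\chi_pa(p)\big|\le\big(2\lambda\sum_{p\in A}a(p)^2\big)^{1/2}$.
3. Add $2^{-d}\chi_p$ to $y_p$ for each $p\in A$.

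At the end, $y$ is the indicator vector of a bundle $W\subseteq Q$, which MS returns. By Hoeffding's inequality, each draw in step 2 fails with probability at most $2(n+1)e^{-\lambda}\le1/2$.

**Lemma 2.** *We have $\Pr[p\in W]=\hat x_p$. For every test vector $a$ with entries at most $\mu$, every possible $W$ satisfies*
$$|a(W)-a\cdot\hat x|\le\eta\,(a\cdot\hat x)+18\eta\Lambda\mu .$$

*Proof.* The initial rounding is unbiased. The condition in step 2 is invariant under $\chi\mapsto-\chi$, so every later step is unbiased too.

The initial value $Z$ of $a\cdot y$ is within $\mu$ of $a\cdot\hat x$. Let $\Delta$ be the sum of the absolute changes of $a\cdot y$ over all stages, so that $a\cdot y\le Z+\Delta$ throughout. At stage $d$ we have $y_p\ge2^{-d}$ on $A$, and hence $\sum_{A}a(p)^2\le2^d\mu(Z+\Delta)$. Therefore
$$\Delta\le\sum_{d\ge1}\sqrt{2^{1-d}\lambda\mu(Z+\Delta)}\le4\sqrt{\lambda\mu(Z+\Delta)}\le\frac\eta2(Z+\Delta)+\frac{8\lambda\mu}{\eta}.$$
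So $\Delta\le\eta Z+16\lambda\mu/\eta$. The claim follows because $\lambda/\eta=\eta\Lambda\ge1$. ∎

## 6 Axiomatic Properties

**Theorem 1.** *MS is support monotone. Every bundle that it can return is feasible and lies in the $(1+60\eta,\ 7\lambda^2/\eta^4)$-core. It runs in expected time polynomial in the input size and $1/\eta$.*

Taking $\eta=1/\lceil100/\varepsilon\rceil$ gives the bound in Table 1. The three subsections below prove the three claims.

### 6.1 Monotonicity

Suppose voter $i$ shifts her ballot towards $p\in Q$, raising $v_i(p)$ by $d$. Her other entries weakly decrease, by $d$ in total. By (C), $\Psi_p^-$ decreases pointwise by an amount between $0$ and $d\,w_i$.

By Lemma 1(c), the coefficient $v_i(p)+\Lambda\bar v_i(p)$ increases by at least $d$. So $\Psi_p^+$ weakly increases pointwise, while $\Psi_p^-$ weakly decreases. Hence $\sigma_p$ and $\hat x_p$ do not decrease. Projects outside $Q$ have probability zero before and after the shift. By Lemma 2, MS is support monotone. ∎

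**Remark 1.** The score $\sigma_p$ does not depend on $c(p)$. So making a project cheaper never lowers its funding probability either.

### 6.2 Proportional Representation

We show that $\sigma_p$ is close to the equilibrium support $\gamma_pt_p$. The tool is the following perturbation bound.

**Lemma 3.** *If $a_i>-\rho_i$ for all $i$, then for every $w$,*
$$\Psi(w)+\sum_ia_iw_i\ \ge\ \min\Psi+\sum_iw_i^*\rho_i\ln\Big(1+\frac{a_i}{\rho_i}\Big).$$

*Proof.* Write $w_i=w_i^*e^{z_i}$ and $r_i=w_i^*\rho_i$. The function $\zeta\mapsto Y(e^\zeta)$ has derivative $\varphi(e^\zeta)$, so it is convex and nondecreasing. The logarithm of a sum of exponentials is convex. Hence $\Psi(w)-\sum_ir_ie^{z_i}$ is convex in $z$.

Its gradient at $z=0$ is $-r$, since $w^*$ minimizes $\Psi$. Therefore
$$\Psi(w)+\sum_ia_iw_i-\min\Psi\ \ge\ \sum_ir_i\Big[\Big(1+\frac{a_i}{\rho_i}\Big)e^{z_i}-1-z_i\Big].$$
Finally, $\beta e^z-1-z\ge\ln\beta$ for every $\beta>0$. ∎

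**Lemma 4.** *There are numbers $e_p\ge0$ with $\sum_{p\in Q}e_p\le4\lambda n$ such that, for all $p\in Q$,*
$$\frac{\gamma_pt_p}{1+1/\Lambda}\ \le\ \sigma_p\ \le\ \Big(1+\frac3\Lambda\Big)\gamma_pt_p+\frac{e_p}\Lambda .$$

*Proof.* By (C),
$$\Psi_p^-(w)\le\Psi(w)\le\Psi_p^-(w)+\sum_iv_i(p)\,w_i. \tag{4}$$

**Lower bound.** By (4), $\min\Psi_p^-\le\min\Psi$ and $\Psi_p^+(w)\ge\Psi(w)+\sum_ia_iw_i$ with $a_i=\Lambda\bar v_i(p)$. Here $a_i/\rho_i\le\Lambda/h=1/\Lambda$. Lemma 3 and $\ln(1+z)\ge z/(1+z)$ give
$$\Lambda\sigma_p\ge\frac{\sum_iw_i^*a_i}{1+1/\Lambda}=\frac{\Lambda\gamma_pt_p}{1+1/\Lambda}.$$

**Upper bound.** Let $g_p=\sum_iw_i^*v_i(p)$. Evaluating $\Psi_p^+$ at $w^*$ and using (4), we get
$$\min\Psi_p^+\le\min\Psi+g_p+\Lambda\gamma_pt_p. \tag{5}$$

To bound $\min\Psi_p^-$ from below, we treat separately the voters in $H_p=\{i:v_i(p)>\rho_i/2\}$. Let $\theta=1/(4m)$, and let $u_i$ be $v_i$ with its $p$-entry set to zero. By Lemma 1(b), $s(u_i)\ge2\theta s_i$. Hence
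$$\bar u_i(q)\ge\theta\,\bar v_i(q)\quad\text{for projects } q\ne p,\qquad \bar u_i(0)\ge2\theta\rho_i\ge\theta\big(\rho_i+\bar v_i(p)\big).$$
Neither lowering a coordinate nor moving mass from the reserve to coordinate $p$ increases $F$. So replacing $w_i\bar u_i$ by $\theta w_i\bar v_i$ does not increase $F$.

Given $w$, let $\tilde w_i=\theta w_i$ for $i\in H_p$, and $\tilde w_i=w_i$ otherwise. Using this replacement for the voters in $H_p$ and (C) for the others,
$$\Psi_p^-(w)\ \ge\ \Psi(\tilde w)-\sum_{i\notin H_p}v_i(p)\,\tilde w_i-|H_p|\ln(4m).$$
Apply Lemma 3 with $a_i=-v_i(p)$ outside $H_p$ and $a_i=0$ on $H_p$. Since $\ln(1-z)\ge-2z$ on $[0,1/2]$ and $\ln(4m)\le\lambda$,
$$\min\Psi_p^-\ge\min\Psi-2g_p-\lambda|H_p|. \tag{6}$$

We have $g_p=\gamma_pt_p+\sum_iw_i^*(v_i(p)-s_i)_+$. So (5) and (6) give the upper bound with
$$e_p=3\sum_iw_i^*\big(v_i(p)-s_i\big)_++\lambda|H_p|.$$
By (1), $\sum_p(v_i(p)-s_i)_+<\rho_i$. By (3), the first terms of the $e_p$ therefore sum to at most $3n$. If $i\in H_p$, then $v_i(p)-s_i>\rho_i/3$, so each voter lies in at most two of the sets $H_p$. Thus $\sum_pe_p\le3n+2\lambda n\le4\lambda n$. ∎

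We now prove the second claim of Theorem 1. Let $W$ be any bundle that MS can return.

**Feasibility.** By Lemma 4 and (F3),
$$\hat x_p\le e^{4K/\Lambda}\,x_p+\frac2\eta\Big(1+\frac1\Lambda\Big)\frac{e_p}{\Lambda\gamma_p}.$$
Since $K/\Lambda=\eta$ and $\lambda/\Lambda=\eta^2$, (3) gives
$$\sum_p\gamma_p\hat x_p\le(e^{4\eta}+9\eta)\,n\le(1+14\eta)\,n.$$
Lemma 2, applied to the cost vector with $\mu=L/\Lambda$, now yields
$$c(W)\le\frac{(1+\eta)(1+14\eta)}{1+50\eta}\,L+18\eta L\le L,$$
where the last step uses $\eta\le1/100$.

**Core.** The lower bound in Lemma 4 gives $\hat x\ge x$. Lemma 2 with $\mu=s_i$ and $18\eta\Lambda\le h$ gives
$$v_i(W)\ge\bar v_i(W)\ge(1-\eta)\,\bar v_i\cdot x-\rho_i. \tag{7}$$

Define the *rebate* of voter $i$ as
$$d_i=\sum_{p\in Q:\ t_p>1}\bar v_i(p)\,(1-1/t_p)\ \ge 0.$$
We bound the terms of (2) in three ranges:

- if $t_p>1$, then $Y'(t_p)=x_p-(1-1/t_p)$;
- if $t_0^2\le t_p\le1$, then $Y'(t_p)\le x_p/t_0^2$;
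- if $t_p<t_0^2$, then $Y'(t_p)\le1/m$ by (F2), so these terms sum to at most $s_i\le\rho_i$.

Hence
$$\frac1{w_i^*}+d_i\le2\rho_i+(1-\eta)^{-2}\,\bar v_i\cdot x. \tag{8}$$

For $p\in Q$, define personal prices $\pi_i(p)=w_i^*\bar v_i(p)/\max(1,t_p)$. They satisfy $\sum_i\pi_i(p)\le\gamma_p$.

Suppose $S$ can afford $T$. Then $\sum_{i\in S}\pi_i(T\cap Q)\le(1+50\eta)|S|$, so some $i\in S$ has $\pi_i(T\cap Q)\le1+50\eta$. Also $\pi_i(T\cap Q)\ge w_i^*(\bar v_i(T\cap Q)-d_i)$. Combining these with (8) and then (7),
$$\begin{aligned}\bar v_i(T\cap Q)&\le(1+50\eta)\Big(\frac1{w_i^*}+d_i\Big)\\&\le(1+50\eta)\Big(2\rho_i+\frac{v_i(W)+\rho_i}{(1-\eta)^3}\Big)\le(1+60\eta)\,v_i(W)+5\rho_i .\end{aligned}$$

Since $c(T)\le L$, the set $T\setminus Q$ has fewer than $\Lambda$ projects, so $\bar v_i(T\setminus Q)\le\Lambda s_i\le\rho_i$. By (1), $v_i(T)\le\bar v_i(T)+\rho_i$. Altogether,
$$v_i(T)\le(1+60\eta)\,v_i(W)+7\rho_i.$$
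By Lemma 1(b), $\rho_i\le h\,v_i^{\max}=(\lambda^2/\eta^4)\,v_i^{\max}$. ∎

### 6.3 Computation

The numbers $s(u)$ are rational and can be found by sorting. As in Lemma 3, the functions $\Psi_p^\pm$ are convex in $\ln w$. Their first-order conditions show that minimizers satisfy $1/m\le1/w_i\le\Lambda+2$.

On this box they have polynomially bounded Lipschitz constants, and they can be evaluated to $t$ bits in polynomial time. The ellipsoid method for convex minimization [10] therefore approximates $\hat x_p$ within $2^{-t}$, in time polynomial in the input size, $1/\eta$ and $t$.

To sample $\lfloor2^b\hat x_p+U_p\rfloor$ exactly, refine $\hat x_p$ and reveal bits of $U_p$ until the floor is determined. Precision $2^{-t}$ fails to suffice with probability $O(2^{b-t})$, so the expected time is polynomial. Each later stage uses rational arithmetic and at most two draws in expectation. This completes the proof of Theorem 1. ∎

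## 7 Impossibility Results

### 7.1 The Strong Core

**Theorem 2.** *For all positive integers $k,r$ and every $\delta\in(0,1)$, there are $n$ and $m$ with the following property. For every support monotone method and every $\alpha\ge1$, there are a scenario with $n$ voters, $m$ unit-cost projects and budget $k$, and a set $T$ of $r$ projects, such that the following holds for the funded bundle $W$ with probability at least $1-\delta$. At least $(1-\delta)n$ voters $i$ value all projects of $T$ equally and have $v_i(p)>\alpha\,v_i(W)$ for each $p\in T$.*

**Corollary 1.** *For every fixed integer $\ell\ge0$ and every function $\alpha(n,m)\ge1$, no support monotone method always returns a bundle in the strong $(\alpha,\ell)$-core.*

*Proof.* Take $r=\ell+1$, $k=2r$ and $\delta=1/2$. Half of the voters can afford $T$, and the voters in Theorem 2 have $v_i(T)>\alpha v_i(W)+\ell\max_{p\in T}v_i(p)$. ∎

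The idea of the proof is that a voter who gives $p$ a large share can shrink all her small entries by a negligible shift towards $p$, and can rearrange them while doing so. Support monotonicity then forces the probability of $p$ to be almost independent of these entries. We first show that such independence prevents a method from finding widely liked projects.

Consider directed graphs without loops on the vertex set $[M]=\{1,\dots,M\}$. A *$k$-selection* assigns to each graph $G$ numbers $f_u(G)\ge0$ with $\sum_uf_u(G)\le k$. It is *$\xi$-impartial* if changing the out-edges of $u$ changes $f_u$ by at most $\xi$.

**Lemma 5.** *For all positive integers $k,r,D$ and every $\delta>0$, there is an $M$ with the following property. For every $\frac{\delta}{2M}$-impartial $k$-selection $f$ on $[M]$, some graph $G$ has $r$ vertices of indegree 0 and satisfies*
$$\sum_{u:\ \operatorname{indeg}(u)<D}f_u(G)\le\delta .$$

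*Proof.* **Construction.** We define rooted graphs $G_0,\dots,G_D$ from positive integers $N_1,\dots,N_D$, to be chosen later. In each graph the root has no in-edges and has edges to all other vertices. The graph $G_0$ is a single vertex.

To build $G_j$, take a set $X$ of $N_j+1$ vertices. For each ordered pair $(a,b)$ of distinct vertices of $X$, add a copy $B_{ab}$ of $G_{j-1}$ with its root removed. Add edges from $a$ and from $b$ to all vertices of $B_{ab}$. Call the result $G_j^\circ$. Every permutation of $X$ extends to an automorphism of $G_j^\circ$.

The graph $G_j$ arises from $G_j^\circ$ by choosing a root $o\in X$ and adding edges from $o$ to all other vertices.

**Ranks.** A *module of rank $j$* for a vertex $u$ is a set $U\ni u$ such that:

- $U$ induces a copy of $G_j$ with root $u$;
- every vertex outside $U$ has edges to all of $U$ or to none of it;
- no edge goes from $U\setminus\{u\}$ to the outside of $U$.

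We assign a module, and thereby a rank, to every vertex of $G_j$.

- The root $o$ receives the whole graph and rank $j$.
- A vertex $u\in X\setminus\{o\}$ receives $\{u\}\cup B_{ou}$ and rank $j-1$. The only outside vertex with edges into this set is $o$.
- A vertex of $B_{ab}$ keeps the module and rank that it has in $G_{j-1}$. This set lies within $B_{ab}$. It is still a module, because no edge leaves $B_{ab}$ and every outside vertex has edges to all of $B_{ab}$ or to none of it.

By induction, every vertex of $G_j$ satisfies $\text{rank}+\text{indegree}\ge j$. This is clear on $X$. In $B_{ab}$, the single edge from the old root has been replaced by at least two edges.

The number of vertices of rank $j$ in $G_D$ is $\nu_D=1$ for $j=D$, and
$$\nu_j=N_{j+1}\prod_{i=j+2}^DN_i(N_i+1)\qquad\text{for } j<D .$$
It depends only on $N_{j+1},\dots,N_D$. So we can choose $N_D,N_{D-1},\dots,N_1$, in this order, with $rk\nu_j/N_j\le\delta/(2D)$ for all $j\ge1$.

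Let $\Gamma$ consist of $r$ disjoint copies of $G_D$, and let $M$ be its number of vertices.

**Symmetrization.** Let $\bar f_u(G)$ be the average of $f_{\pi(u)}(\pi G)$ over all permutations $\pi$ of $[M]$. Then $\bar f$ is a $\frac\delta{2M}$-impartial $k$-selection. It gives equal values to vertices that are related by an automorphism.

Let $u$ have indegree less than $D$ in $\Gamma$. Its module $U$ has some rank $j\ge1$. Delete all out-edges of $u$ except those of the copy of $G_j^\circ$ on $U$. Now $U$ induces $G_j^\circ$ and no edge leaves $U$. So every automorphism of $G_j^\circ$ extends, by the identity, to the whole graph.

In the modified graph the orbit of $u$ has more than $N_j$ vertices, so $\bar f_u\le k/N_j$ there. By impartiality, $\bar f_u(\Gamma)\le k/N_j+\delta/(2M)$. Summing over all such $u$,
$$\sum_{u:\ \operatorname{indeg}(u)<D}\bar f_u(\Gamma)\le\sum_{j=1}^D\frac{rk\nu_j}{N_j}+\frac\delta2\le\delta .$$
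The left side is the average over $\pi$ of the corresponding sum for $f$ on $\pi\Gamma$. So some graph $G=\pi\Gamma$ is as required. ∎

*Proof of Theorem 2.* Choose an integer $q\ge(2k+r)/\delta$ and a positive integer $D$ with $(1-1/q)^D\le1/q$. Take $M$ from Lemma 5, and let $\xi=\delta/(2M)$.

**Voters and projects.** The voters are the $n=q^M$ strings $i\in[q]^M$. There are $M$ *common* projects, identified with $[M]$, and one *private* project for each voter. Voter $i$ *holds* the common project $u$ if $i_u=1$. The numbers $n$ and $m=M+n$ do not depend on the method or on $\alpha$.

**Ballots.** Choose an integer $R\ge 2n^2M\,2^{nM}/\xi$. Let $\tau=1/(2RM)$, and choose a rational $\zeta$ with $0<\zeta<\min(\tau/M,\,1/(\alpha k))$.

Each voter has *parameters* $j\in[R]$ and $a_u\in[R]$ for every project $u$ that she holds. She also has a *pattern* $z\in\{0,1\}^M$. Her ballot gives:

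- $a_u\tau$ to each project $u$ that she holds;
- $\zeta^{2j}$ to each other common project $u$ with $z_u=1$, and $\zeta^{2j+1}$ to each with $z_u=0$;
- the remainder, which is nonnegative, to her own private project.

**Monotonicity gives impartiality.** Fix a voter, a project $u$ that she holds, and the ballots of all other voters. For given parameters of hers, let $I$ be the smallest interval that contains the funding probability of $u$ under all her patterns.

Suppose she increases both $j$ and $a_u$ by one and changes her pattern arbitrarily. Her support for $u$ rises by $\tau$. Her support for the other held projects is unchanged. Her support for each remaining common project falls, in total by at most $M\zeta^2\le\tau$. Hence her support for her private project does not rise, and the change is a shift towards $u$.

So along each diagonal of the grid of pairs $(j,a_u)\in[R]^2$, every interval $I$ lies weakly above the previous one. Their lengths sum to at most 1. There are $2R-1$ diagonals, so the average length of $I$ over the grid is at most $2/R$.

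Now draw all parameters of all voters uniformly and independently. There are at most $nM2^{nM}$ choices of a voter, a project that she holds, and patterns for the other voters. The expected sum of the corresponding lengths is at most $2nM2^{nM}/R\le\xi/n$. Fix parameters for which all these lengths are at most $\xi/n$.

For a graph $G$ on $[M]$, say that a voter *likes* $u$ if she holds no in-neighbor of $u$. Let her pattern be the indicator of the projects that she likes. Let $f_u(G)$ be the funding probability of $u$ in the resulting scenario.

Changing the out-edges of $u$ changes only the patterns of holders of $u$. Making these changes one voter at a time shows that $f$ is $\xi$-impartial. It is a $k$-selection because the budget is $k$.

**The objection.** Take $G$ from Lemma 5, and let $T$ consist of $r$ vertices of indegree 0. Every voter likes all of $T$. With probability at least $1-\delta$, every common project in $W$ has indegree at least $D$. Assume that this happens.

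Each common project in $W$ is then liked by at most a $1/q$ fraction of the voters, and held by a $1/q$ fraction. Each private project belongs to one voter. At most an $r/q$ fraction of the voters hold a project of $T$.

Hence at least a fraction $1-(2k+r)/q\ge1-\delta$ of the voters hold nothing in $T\cup W$, like nothing in $W$, and do not receive their private project. Such a voter, with parameter $j$, values every project of $T$ at $\zeta^{2j}$. She values $W$ at no more than $k\zeta^{2j+1}<\zeta^{2j}/\alpha$. ∎

### 7.2 The Fractional Core

The fractional core is always nonempty [13, 15], so one might hope to lose nothing when projects are divisible. This is not the case.

**Theorem 3.** *No support monotone method has funding probabilities in the fractional core for all scenarios with three voters, four unit-cost projects and budget 1.*

*Proof.* Suppose that such a method exists. We use the following ballots.

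| | $a_1$ | $a_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|
| $v_1$ | 2/3 | 0 | 0 | 1/3 |
| $v_2$ | 0 | 2/3 | 1/3 | 0 |
| $v_3$ | 0 | 0 | 1/2 | 1/2 |
| $v_1'$ | 13/21 | 0 | 1/21 | 1/3 |

**Scenario $(v_1,v_2,v_3)$.** Let $x$ be in the fractional core. Up to scaling, the utilities are
$$U_1=2x_{a_1}+x_{b_2},\qquad U_2=2x_{a_2}+x_{b_1},\qquad U_3=x_{b_1}+x_{b_2},$$
and they sum to at most 2.

Suppose $U_3<2/3$. Then $\min(U_1,U_2)<4/3-U_3$, and by symmetry we may assume that $U_1$ is the minimum. Voters 1 and 3 can spend $U_3+\tau$ on $b_2$ and the rest of their budget of $2/3$ on $a_1$. This gives them utilities $4/3-U_3-\tau$ and $U_3+\tau$, so both gain for small $\tau>0$. Hence $U_3\ge2/3$, and $x_{a_1}+x_{a_2}\le1/3$.

**Scenario $(v_1',v_2,v_3)$.** Let $x$ be in the fractional core. Now $U_1=13x_{a_1}+x_{b_1}+7x_{b_2}$. Voters 1 and 2, each acting alone, force $U_1\ge13/3$ and $U_2\ge2/3$.

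The entries $x_{a_2}$ and $x_{b_2}$ cannot both be positive. Otherwise, for small $\tau>0$, move $\tau$ from $a_2$ to $a_1$, then $2\tau$ from $b_2$ to $b_1$, and then $\tau/13$ from $a_1$ to $b_1$. All three voters gain. Two cases remain.

- If $x_{a_2}=0$, then $x_{b_1}\ge2/3$, so $U_1\le3+6x_{a_1}$.
- If $x_{b_2}=0$, then $U_1\le1+12x_{a_1}$.

In both cases $x_{a_1}\ge2/9$.

The ballot $v_1$ is a shift of $v_1'$ towards $a_1$, so $x_{a_1}\ge2/9$ in the first scenario as well. The symmetric argument gives $x_{a_2}\ge2/9$ there. This contradicts $x_{a_1}+x_{a_2}\le1/3$. ∎

## 8 Conclusion

We studied whether cumulative votes admit a method that is support monotone and proportional with respect to the intensities they express.

- With randomization, exact support monotonicity costs only a factor $1+\varepsilon$ in the core, provided that we forgive polylogarithmically many times the value of a voter's best project. The guarantee holds for every realized bundle.
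- If we forgive only a constant number of projects of the proposal, no finite factor is attainable.
- Some loss is unavoidable even for divisible projects.

Three questions remain open.

**Deterministic methods.** Proposition 1 gives the factor $O(\log m)$. We do not know whether a deterministic support monotone method attains a constant factor with polylogarithmic $\ell$.

**The additive term.** Our results leave open the $(\alpha,\ell)$-core with both parameters constant. They also leave open the strong core with polylogarithmic $\ell$.

**Cohesive groups.** The objecting voters in Theorem 2 value $T$ on very different scales. So the theorem does not rule out extended justified representation up to one project [16], which compares the members of a group on a common scale.
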